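# Running Local Mechanisms Without a Trusted Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A truthful mechanism gives agents a reason to report their own values honestly, but not to relay the messages of others. Hirvonen and Ranjbaran introduced the *consistent strategic LOCAL model*, where the agents run the mechanism themselves and neighbours see each other's outcomes and payments. They obtained a $\Delta$-approximation of maximum-weight independent set for constant maximum degree $\Delta$, and showed that many mechanisms using relayed information fail. We ask which allocation rules can be implemented in this model.

We assume that weights are bounded integers, that agents know their neighbours' identifiers but only an upper bound $N$ on the network size, that unselected agents pay nothing, and that honest agents have non-negative utility. For hereditary binary maximisation problems we prove a counterpart of Myerson's lemma. A deterministic algorithm can be implemented with strict incentives if and only if it is monotone and no agent can become selected by inventing a part of the network behind itself. The implementation hides a receipt in the last digits of each payment.

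We then give a mechanism for weighted independent set that obtains a $1-\varepsilon$ fraction of the optimum in expectation, in $O(\varepsilon^{-2}\log^2 N)$ rounds, for every degree and weight bound. In contrast, deterministic mechanisms that charge exact critical prices essentially cannot beat $\Delta$ when $N$ is large. For weighted vertex cover, with zero weights allowed, no mechanism has a finite ratio.

## 1 Introduction

The winner of a second-price auction pays the smallest bid that would still have won. Myerson's lemma [Mye81] extends this idea: every monotone allocation rule becomes truthful when the selected agents pay these *critical prices*. The argument takes for granted that somebody collects the bids and computes the prices correctly.

Hirvonen and Ranjbaran [HR26] study mechanisms that run as fast distributed graph algorithms. In their *trusted* model the algorithm is executed faithfully, and monotonicity is all that is needed. In their *consistent* model the agents control the computation and the messages. An agent may tell each neighbour a different story, but it must show all of them the same outcome and the same payment.

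To see the difficulty, consider a star whose centre has weight 2 and whose $\Delta\ge3$ leaves have weight 1. The best independent set consists of the leaves. However, the centre can tell each leaf that there are no other leaves. Every leaf then believes that it has lost a two-bidder auction, and sees the centre pay the correct price. Hirvonen and Ranjbaran call mechanisms that allow such lies *cross-dependent*, and give the Vickrey–Clarke–Groves (VCG) mechanism as an example. Their own mechanism avoids the problem by using only comparisons between neighbours.

Cross-dependence is a property of an allocation rule together with its payments. In this work we ask the question that Myerson's lemma answers in the trusted model: *for which allocation rules do suitable payments exist?*

The lie in the star works because one payment fits $\Delta$ different stories. When weights are integers, a price can be lowered slightly without changing who wants to pay it. We use this freedom to make the payment identify the story.

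### 1.1 Our contribution

All results hold in the model of Section 2. In particular, weights lie in $\{0,\dots,W\}$, identifiers lie in $\{1,\dots,N\}$, an agent cannot lie about its own identifier, unselected agents pay nothing, and honest agents have non-negative utility.

We begin with a characterisation for hereditary binary maximisation problems (Theorem 1). Call an algorithm *phantom-proof* if attaching a new subgraph at a single node never causes that node to become selected. A deterministic algorithm can be implemented with strict incentives exactly when it is monotone and phantom-proof. The implementation turns $T$ rounds into $2T+1$, and its payments are arbitrarily close to the critical prices. It makes no assumption of 2-connectivity.

We give two deterministic examples for weighted independent set. The optimal allocation can be implemented in $O(N)$ rounds. A $\Delta^2$-approximation can be implemented in $O(\Delta W+\log^* N)$ rounds (Theorem 2).

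Our main algorithmic result is a mechanism whose expected welfare is at least $1-\varepsilon$ times the optimum, running in $O(\varepsilon^{-2}\log^2N)$ rounds (Theorem 3). The only earlier mechanism that we know of in this model has ratio $\Delta$ and takes $O(W\log n)$ rounds on $n$-node graphs of constant degree [HR26]. Our ratio and running time are independent of both $\Delta$ and $W$. Our guarantee is in expectation, while theirs holds in every run. The main tool is a low-diameter decomposition on which an invented subgraph has only one possible effect: it may delete its inventor.

Finally, we prove two impossibility results for $W\ge2$. If $N>2\Delta W$, a deterministic mechanism with non-negative integer payments, such as critical prices, has ratio at least $\Delta(1-1/W)$ (Theorem 4). Thus an arbitrarily small change in the prices takes the best deterministic ratio from at least $\Delta(1-1/W)$ to 1. For covering problems no choice of payments helps: vertex cover has no finite ratio, and dominating set has ratio $\Omega(\Delta W)$ (Theorem 5). In the trusted model these two problems admit ratios $2$ and $1+\ln(\Delta+1)$ [HR26].

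### 1.2 Open questions

1. *Deterministic mechanisms.* Is there a deterministic, monotone and phantom-proof $(1+\varepsilon)$-approximation with polylogarithmic running time?
2. *The second logarithm.* For constant $\varepsilon$, can Theorem 3 be improved to $O(\log N)$ rounds?
3. *Small messages.* Our payments can be made short, but our messages describe entire neighbourhoods. What can be implemented in the consistent CONGEST model?
4. *Coalitions.* We consider one deviating agent at a time. What remains possible if two neighbours deviate together?

### 1.3 Related work

The closest work is [HR26], from which we take the model and the use of exclusive or to create random bits on edges. Nisan [Nis99] gave an early distributed mechanism for independent sets on a path.

Relaying by strategic agents is usually made safe through redundancy. Monderer and Tennenholtz [MT99], Shneidman and Parkes [SP04], and Renou and Tomala [RT12] rely on forms of 2-connectivity. Distributed implementations of VCG were studied by Parkes and Shneidman [PS04], by Petcu, Faltings and Parkes [PFP08], and for spectrum auctions by Peng et al. [PYW+15]. We use two principles from this literature: neighbours act as checkers, and an agent's price should come from information that it cannot alter.

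Invented participants appear in false-name bidding [YSM04] and in the duplication attacks of Afek, Rafaeli and Sulamy [ARS17]. Local symmetry breaking by rational agents without payments is studied in [CFP18, SP25]. Bidders in spectrum auctions have used trailing digits to send messages [CS00], and here the designer does the same.

Our decomposition builds on the random radii of Linial and Saks [LS93] and on splitting a graph at local cut vertices, as in Carmesin [Car22]. Bodlaender et al. [BHKK16] approximate independent sets by solving each cluster of a decomposition optimally. The idea that a surviving bidder should not affect who is eliminated is familiar from deferred-acceptance auctions [MS20].

## 2 Preliminaries

### 2.1 Distributed optimisation problems

The parameters $N$, $\Delta$ and $W\ge1$ are public. An *instance* is a connected simple graph $G=(V,E)$ with $V\subseteq\{1,\dots,N\}$, at least two nodes, maximum degree at most $\Delta$, and weights $w\colon V\to\{0,\dots,W\}$. The agents do not know $n=|V|$. Under the usual assumption $N=\operatorname{poly}(n)$, we have $\log N=O(\log n)$. For randomised algorithms we also give each edge a *label*, a bit string of a fixed length.

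Initially each agent knows its *record*: its identifier, its weight, the identifiers of its neighbours, and the labels of its edges. Knowledge of the neighbours' identifiers is an assumption that we add to [HR26]. Communication proceeds in synchronous rounds. Messages are unbounded, and the messages of one round are sent simultaneously. The output of $v$ in a $T$-round algorithm is a function of its *$T$-view*, the records of the nodes within distance $T$ of $v$.

In a binary maximisation problem the task is to select a feasible set of nodes of large weight. The problem is *hereditary* if the restriction of a feasible set to an induced subgraph is feasible there. Independent set is an example.

Write $A(G)$ for the set selected by algorithm $A$. The algorithm is *monotone* if a selected node stays selected when its weight increases. The *critical price* $b^*(v)$ is then the least weight with which $v$ is selected, or $W+1$ if there is none.

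### 2.2 Modelling strategic communication

Agents may send arbitrary messages. After communication has ended, each agent $v$ announces an outcome $x_v\in\{0,1\}$ and a payment $p_v\in\mathbb R$. All neighbours see the same announcement.

Utility is valuation minus payment. In a maximisation problem the valuation is at most $w(v)x_v$, with equality when the announced set is feasible. In a minimisation problem it is $-w(v)x_v$.

As in [HR26], provable deviations are penalised and evidence cannot be forged. We use the following two properties.

* **Detected deviations.** Suppose that the announcement of $v$, together with the messages between $v$ and one neighbour, is impossible for an honest $v$ whatever the others do. Then $v$ is penalised, and its utility is at most $-(W+1)$.
* **Undetected deviations.** Suppose that each agent other than $v$ sees what it would see in an honest execution on some instance, possibly a different one for each agent. Then $v$ is not penalised.

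A *consistent mechanism* is a distributed algorithm with the following properties on every instance.

1. If all agents follow it, the announced set is feasible, unselected agents pay 0, and all utilities are non-negative.
2. Following it is an ex-post Nash equilibrium. That is, no agent can increase its expected utility by deviating alone, even with a strategy tailored to the graph and the weights.

A deterministic mechanism is *strict* if every deviation of $v$ that changes $x_v$ strictly lowers the utility of $v$.

### 2.3 Notation

We write $d(u,v)$ for distance in $G$, $N_G(v)$ for the neighbours of $v$, and $\mathrm{OPT}$ for the optimal weight.

An instance $G$ is an *extension of an instance $H$ at $v$* if $H$ is an induced subgraph of $G$ containing $v$, with the same weights and labels, and every edge leaving $V(H)$ is incident to $v$. An algorithm $A$ is *phantom-proof* if $v\in A(G)$ implies $v\in A(H)$ whenever $G$ is an extension of $H$ at $v$.

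## 3 Consistent mechanisms and phantom-proof algorithms

**Theorem 1.** *Let $A$ be a deterministic $T$-round algorithm for a hereditary binary maximisation problem. Then $A$ is the allocation rule of a strict consistent mechanism if and only if it is monotone and phantom-proof. In that case, for every $\delta\in(0,1)$, there is such a mechanism with $2T+1$ rounds in which each selected agent $v$ pays between $b^*(v)-\delta$ and $b^*(v)$.*

We first show that the two conditions are necessary.

**Lemma 1.** *The allocation rule $A$ of a strict consistent mechanism for a hereditary binary maximisation problem is monotone and phantom-proof.*

*Proof.* Suppose that $v$ is selected with weight $a$ at price $p$, so that $p\le a$. With a weight $a'>a$, it can behave as if its weight were $a$ and obtain $a'-p>0$. Its honest utility is therefore positive, so it is selected.

Now let $G$ be an extension of $H$ at $v$, with $v\in A(G)$ and $v\notin A(H)$. In $H$, agent $v$ can simulate itself and the missing nodes of $G$. All other agents see an honest execution on $G$. The announced set $A(G)\cap V(H)$ is feasible, so $v$ obtains its utility in $G$, which is non-negative. Its honest utility is 0. It has thus changed its outcome without loss, contradicting strictness. ∎

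Strictness only matters at the boundary. Without it, the first paragraph still gives monotonicity. Letting $v$ have one more unit of weight in $H$ than in $G$, the second paragraph shows that an extension at $v$ lowers $b^*(v)$ by at most 1.

### 3.1 Payments as receipts

Let $A$ be monotone and phantom-proof. For neighbours $u$ and $v$, the *statement* $\sigma_{u\to v}$ is the set of records of the nodes within distance $2T$ of $u$ in $G-v$. The records themselves are those of $G$, so they mention the edges to $v$. The *receipt* of $v$ in $G$ is the family
$$R=(\sigma_{u\to v})_{u\in N_G(v)}.$$

The receipt determines the $T$-view of $v$, apart from $w(v)$. It therefore determines the critical price, which we denote by $b^*(R)$. We write $R\subseteq R'$ if every entry of $R$ appears in $R'$ under the same neighbour.

An agent will not be able to change or omit a statement, but it will be able to add statements from invented neighbours. The next lemma shows that this does not help.

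**Lemma 2.** *If $R\subseteq R'$ are receipts of $v$ in instances $G$ and $G'$, then $b^*(R)\le b^*(R')$.*

*Proof.* Let $U=N_G(v)$ and $Z=N_{G'}(v)\setminus U$. Let $X$ and $Y$ be the sets of nodes within distance $T$ of $U$ and of $Z$, respectively, in $G'-v$.

These sets are disjoint. Otherwise some $z\in Z$ is within distance $2T$ of some $u\in U$ in $G'-v$. The record of $z$, which lists $v$ as a neighbour, then belongs to $\sigma_{u\to v}$. This statement is the same in $G$, so $z\in U$, a contradiction.

Let $G''$ be the subgraph of $G'$ formed by the edges with an endpoint within distance $T$ of $v$. Its node set is $\{v\}\cup X\cup Y$, and $v$ has the same $T$-view in $G''$ as in $G'$. An edge of $G''-v$ has an endpoint within distance $T-1$ of $U$ or of $Z$ in $G'-v$. Hence it lies inside $X$ or inside $Y$. It follows that $G''$ is an extension at $v$ of the instance $H=G''[X\cup\{v\}]$.

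Apart from the record of $v$, the $T$-view of $v$ in $H$ consists of the records of the nodes within distance $T-1$ of $U$ in $G'-v$. These records, and the edges from $v$ to $U$, can be read from $R$. So, for any given weight of $v$, its $T$-views in $H$ and $G$ agree.

If $v$ is selected with some weight in $G'$, it is therefore selected with that weight in $G''$, hence in $H$, and hence in $G$. ∎

Over all instances, agent $v$ has finitely many possible receipts. List them as $R_1,R_2,\dots$ in non-decreasing order of the number of entries, and define
$$\pi(R_j)=b^*(R_j)-\frac{\delta}{j+1}.$$
The fractional part of $\pi(R_j)$ determines $j$, so $\pi$ is injective. By Lemma 2 and the choice of the order,
$$R\subseteq R'\ \Longrightarrow\ \pi(R)\le\pi(R').\tag{1}$$

The mechanism is as follows.

1. Each agent starts with its own record, paired with an empty route. For $2T$ rounds it sends all pairs that it holds to its neighbours. A receiver appends the identifier of the sender to each route and ignores malformed items.
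2. Each agent $u$ sends each neighbour $v$ the set of records that it holds with a route not containing $v$.
3. If the sets received by $v$ form a receipt $R$ and $w(v)\ge b^*(R)$, then $v$ announces $(1,\pi(R))$. Otherwise it announces $(0,0)$.

A neighbour $u$ accepts the announcement of $v$ in two cases: it is $(0,0)$, or it is $(1,\pi(R'))$ for a receipt $R'$ whose entry for $u$ is the set that $u$ sent. An honest agent always passes this check, so a failure is a detected deviation.

### 3.2 Proof of Theorem 1

Necessity is Lemma 1. For sufficiency, assume that all agents other than $v$ follow the mechanism.

Every pair sent by $v$ has $v$ appended to its route by an honest neighbour. Hence, whatever $v$ does, each neighbour $u$ sends the true statement $\sigma_{u\to v}$ in step 2. Let $R$ be the true receipt. In particular, an honest execution selects $A(G)$.

Since $w(v)$ is an integer, $w(v)\ge b^*(R)$ holds exactly when $w(v)>\pi(R)$. The honest utility of $v$ is therefore
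$$\max\{0,\ w(v)-\pi(R)\}.$$

Consider any deviation. If a neighbour rejects it, the utility is negative. If $v$ announces $(0,0)$, the utility is at most 0. In the remaining case all neighbours accept an announcement $(1,p_v)$. As $\pi$ is injective, they all decode the same receipt $R'$, and each finds its own statement in it. Thus $R\subseteq R'$, and by (1) the utility is at most $w(v)-\pi(R)$.

No deviation is profitable. Since $w(v)-\pi(R)\ne0$, a deviation that changes $x_v$ is strictly worse. ∎

### 3.3 Randomisation

Agents cannot be trusted to toss their own coins, so we place the random bits on the edges.

**Lemma 3.** *Let $A$ be a $T$-round algorithm for a hereditary binary maximisation problem that is monotone and phantom-proof on instances with arbitrary edge labels. Then a consistent mechanism computes the output of $A$ on independent uniform labels in $2T+2$ rounds.*

*Proof.* In the first round, the endpoints of each edge exchange uniform strings and take their exclusive or as the label. A malformed string is read as zero. The agents then run the mechanism above.

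Agent $v$ chooses its strings before seeing those of its neighbours. The labels in the records of the other agents are therefore independent and uniform under every strategy of $v$. For each value of these labels, the proof of Theorem 1 bounds the utility of $v$ by its honest utility with the same labels. Taking expectations completes the proof. ∎

Randomness also removes the need for very long payments. We use polynomial fingerprints, as in randomised proof-labelling schemes [BFP15]. Encode receipts as bit strings of a common length $M\ge N$, polynomial in $N$, $\log W$ and the label length.

**Lemma 4.** *With private randomness and two more rounds, the allocations of Theorem 1 and Lemma 3 have consistent mechanisms in which a payment is specified by $O(\log W+\Delta\log M)$ bits.*

*Proof.* Fix a prime $q\in(2M,4M]$. Let $f(R,\cdot)$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $R$.

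An agent $v$ that is about to announce $x_v=1$ first sends $R$ to all neighbours. Each neighbour $u$ replies with a uniform $c_u\in\mathbb F_q$. The *digest* is the set of triples $(u,c_u,f(R,c_u))$. List the $M^{O(\Delta)}$ possible digests in non-decreasing order of size. Agent $v$ pays $b^*(R)-\delta/(j+1)$, where $j$ is the index of its digest.

A neighbour $u$ that received no receipt accepts only $(0,0)$. A neighbour that received a receipt $R^u$ checks that:

* $x_v=1$, its own statement is in $R^u$, and $\lceil p_v\rceil=b^*(R^u)$;
* the digest has one triple for each entry of $R^u$ and uses $c_u$ for $u$;
* all values in the digest agree with $f(R^u,\cdot)$.

Sending no receipt gives utility at most 0, and sending one to only some neighbours is detected. Suppose that $R^u\ne R^{u'}$. Then $v$ passes only if $f(R^u,c_u)=f(R^{u'},c_u)$, which has probability below $1/2$. Passing gives at most $W+1$ and failing at most $-(W+1)$, so the expected utility is at most 0.

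Otherwise all neighbours hold the same $R'$, and passing requires $R\subseteq R'$. If $R'=R$, the payment is the one prescribed for $R$. If not, then $b^*(R')\ge b^*(R)$ and the digest is larger than every digest of $R$, so the payment is higher. ∎

### 3.4 Examples

**Example 1: the optimal allocation.** Put $\hat w(v)=w(v)-2^{-v}$. Distinct node sets have distinct $\hat w$-weights, so each weighted graph $F$ has a unique independent set $\operatorname{opt}(F)$ of maximum $\hat w$-weight. The perturbations sum to less than 1, so this set also has maximum $w$-weight.

**Lemma 5.** *Let $v\in\operatorname{opt}(F)$. This remains true if $w(v)$ increases. Moreover, $v\in\operatorname{opt}(F')$ for every induced subgraph $F'$ containing $v$ such that all edges leaving $V(F')$ are incident to $v$.*

*Proof.* Increasing $w(v)$ adds the same amount to all sets containing $v$ and nothing to the others. For the second claim, suppose that $v\notin\operatorname{opt}(F')$. Replacing $\operatorname{opt}(F)\cap V(F')$ by $\operatorname{opt}(F')$ then gives an independent set of $F$ with larger $\hat w$-weight, a contradiction. ∎

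By Theorem 1, the VCG allocation has a deterministic consistent mechanism with $O(N)$ rounds. This does not conflict with the example in [HR26], because the payments are different.

**Example 2: deterministic symmetry breaking.** The consistent mechanism of [HR26] breaks ties with a special randomised colouring, since an ordinary one could be manipulated. If we accept a worse ratio, any deterministic tie-breaking algorithm can be used.

**Theorem 2.** *There is a deterministic consistent mechanism that computes a $\Delta^2$-approximation of maximum-weight independent set in $O(\Delta W+\log^*N)$ rounds.*

*Proof.* Give each node the key $(w(v),-\deg(v))$, ordered lexicographically. Process the $O(\Delta W)$ keys in decreasing order. A node joins a set $Q$ if no neighbour with a strictly larger key has joined. Output a maximal independent set of $G[Q]$, which can be computed in $O(\Delta+\log^*N)$ rounds [BEK14].

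Every node is within distance 2 of a selected node of at least the same weight. A ball of radius 2 has at most $\Delta^2+1$ nodes and contains an edge, so at most $\Delta^2$ of its nodes are independent. This gives the ratio.

Let $v$ be selected. Suppose that we increase $w(v)$, or remove a non-empty part of the graph attached at $v$. In both cases the key of $v$ strictly increases to some value $k$, and the other remaining keys are unchanged.

Membership of a node $u$ in $Q$ depends only on the paths of strictly increasing keys that start at $u$. If $u\ne v$ has key at least $k$, these paths avoid $v$ both before and after the change. Neighbours of $v$ with key at least $k$ were outside $Q$, so they stay outside. Hence $v$ joins $Q$ and excludes all its other neighbours. It is then isolated in the subgraph induced by $Q$, so it is selected. The algorithm is monotone and phantom-proof, and Theorem 1 applies. ∎

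## 4 A near-optimal mechanism for weighted independent set

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a randomised consistent mechanism that runs in $O(\varepsilon^{-2}\log^2N)$ rounds and selects an independent set of expected weight at least $(1-\varepsilon)\mathrm{OPT}$. The hidden constant does not depend on $\Delta$ or $W$.*

The usual approach is to delete a few nodes so that the remaining components have small diameter, and then solve each component optimally. With a standard decomposition, an agent could invent a cluster centre behind itself and so move a cluster boundary onto its rivals.

We instead split every node that looks locally like a cut vertex, and decompose the split graph. An invented subgraph then lies in components of its own. This creates two new problems. Clusters can form long chains through the split nodes, which we handle in Lemma 9. Also, a heavy node with many copies has many chances of being deleted, which we handle in Lemma 11.

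For $\varepsilon<1/N$ the theorem follows from Example 1, so assume that $\varepsilon\ge1/N$. Let $\beta$ be the largest power of two that is at most $\varepsilon/32$, and set
$$\ell=\lceil\beta^{-1}\ln(N^2/\beta)\rceil,\qquad D=2\ell+2,\qquad L=D\ell,\qquad r=2L+2D+1.$$
Then $(1-\beta)^\ell\le\beta/N^2$ and $r=O(\varepsilon^{-2}\log^2N)$.

### 4.1 The split graph

Relate two edges at $v$ if they lie on a common cycle of length at most $r$, and take the equivalence relation that this generates. The *split graph* $G^\circ$ has one *copy* of $v$ for each equivalence class. Each edge of $G$ joins the two copies of its endpoints whose classes contain it.

We write $\bar x$ for the node of a copy $x$, and $d^\circ$ for distance in $G^\circ$. There are at most $N^2$ copies, and $d(\bar x,\bar y)\le d^\circ(x,y)$.

**Lemma 6.** *Distinct copies of the same node are at distance more than $r$ in $G^\circ$.*

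*Proof.* Take a shortest path among all paths that join two distinct copies of a common node. By minimality, no other pair of copies on it belongs to a common node. Its edges therefore form a cycle in $G$. If its length were at most $r$, its first and last edges would be in the same class. ∎

The next definition is used only in the analysis. Fix a node $s$ as a root, and for each $v\ne s$ fix an edge from $v$ to a neighbour closer to $s$. The copy of $v$ containing this edge is *inner*. All other copies, including all copies of $s$, are *outer*.

**Lemma 7.** *Let $x$ be an outer copy with $d(s,\bar x)\le L$. Every copy $y\ne x$ with $d^\circ(x,y)\le2D+1$ satisfies $d(s,\bar y)>d(s,\bar x)$. In particular, distinct outer copies of nodes within distance $L$ of $s$ are at distance more than $2D+1$ in $G^\circ$.*

*Proof.* Let $v=\bar x$. By Lemma 6, a shortest path from $x$ to $y$ contains no other copy of $v$. In particular $\bar y\ne v$. Suppose that $d(s,\bar y)\le d(s,v)$, which implies $v\ne s$.

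Let $\{v,u\}$ be the first edge of this path, and let $\{v,u'\}$ be the fixed edge towards $s$. These edges are in different classes, since $x$ is outer. Walk from $u$ to $\bar y$ along the path, and then along shortest paths to $s$ and on to $u'$. This walk avoids $v$ and has length at most $2D+2L-1$. Hence the two edges lie on a common cycle of length at most $r$, a contradiction.

The second claim follows by applying the first in both directions. ∎

### 4.2 Algorithm

Name a copy of $v$ by the pair $(v,u)$, where $u$ is the smallest neighbour reached by its edges. Order the copies lexicographically by name. Each edge label has a separate part for each endpoint, and the copy $(v,u)$ takes its random bits from the part of the label of $\{v,u\}$ that belongs to $v$. Different copies thus use independent bits.

A copy $y$ is *heavier* than $x$ if $\hat w(\bar y)>\hat w(\bar x)$. A *geometric variable with parameter $\gamma$* is a variable $g$ with $\Pr[g\ge j]=(1-\gamma)^j$ for all integers $j\ge0$.

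1. Each copy $z$ draws a radius $\rho_z=\min\{g_z,\ell\}$, where $g_z$ is geometric with parameter $\beta$. Independently, it becomes *marked* with probability $\beta$. A fixed number of bits suffices, as $\beta$ is a power of two.
2. The *zone* of $z$ is
$$Z(z)=\{x:\ d^\circ(z,x)\in\{\rho_z,\rho_z+1\}\text{ and }d^\circ(z',x)\ge\rho_{z'}\text{ for all }z'<z\}.$$
Set $t_z=\rho_z+1$ if the zone is non-empty and its heaviest copy is at distance $\rho_z$ from $z$. Otherwise set $t_z=\rho_z$. Delete the copies of $Z(z)$ at distance $t_z$ from $z$.
3. Each copy $x$, deleted or not, joins the *cluster* of the first $z$ with $d^\circ(z,x)\le t_z$. If $z$ is marked, delete all copies in its cluster except the heaviest.
4. A node *survives* if none of its copies is deleted. For a surviving node $v$, let $C(v)$ be its component in the subgraph of $G$ induced by the survivors. Select $v$ if $d(v,u)<L$ for all $u\in C(v)$ and $v\in\operatorname{opt}(C(v))$.

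Distances always refer to the graphs before deletions. Two copies in one zone or one cluster are within distance $D$ of each other. By Lemma 6 they belong to different nodes, so the heaviest copy is unique. The selected set is always independent.

**Lemma 8.** *For all edge labels, the algorithm is monotone and phantom-proof.*

*Proof.* Let $v$ be selected, and increase its weight. The zones do not depend on the weights. Suppose that $Z(z)$ contains a copy of $v$. This copy was not deleted, so it is at the same distance from $z$ as the previously heaviest copy. One of these two is the heaviest after the increase, so $t_z$ is unchanged.

Zones without a copy of $v$ are unaffected, and hence the clusters are unchanged. In a marked cluster, a copy of $v$ was already the heaviest. So the same nodes survive, and $v$ stays selected by Lemma 5.

Now let $G$ be an extension of $H$ at $v$, and let $v$ be selected in $G$. No cycle uses both an edge of $H$ and an edge outside $H$. Therefore $H^\circ$ is a union of components of $G^\circ$, with the same names, weights and random bits. Steps 1–3 act on each component separately, so they delete the same copies of $H^\circ$ in both runs.

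It follows that $v$ survives in $H$, and that its component there is the part of $C(v)$ inside $H$. Distances between nodes of $H$ are the same in $H$ and $G$. By Lemma 5, $v$ is selected in $H$. ∎

### 4.3 Diameter of the components

**Lemma 9.** *With probability at least $1-\beta$, no path of surviving nodes joins two nodes at distance at least $L$ in $G$.*

*Proof.* We first show that adjacent undeleted copies $x$ and $y$ lie in the same cluster. Let $z$ be the first copy that has one of them within distance $t_z$, say $x$. Every $z'<z$ has $d^\circ(z',x)>t_{z'}\ge\rho_{z'}$. If $d^\circ(z,x)=t_z$, then $x$ would belong to $Z(z)$ and be deleted. So $d^\circ(z,x)<t_z$, and both copies join the cluster of $z$.

Fix the radii. This fixes the clusters and leaves the marks independent. For a root $s$, let $\Gamma_s$ be the bipartite graph that joins each node within distance $L$ of $s$ to the clusters containing its copies.

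We claim that $\Gamma_s$ is a forest. Suppose that it has a cycle, and let $v$ be a node of $G$ on this cycle that is furthest from $s$. The two clusters next to $v$ on the cycle contain different copies of $v$, and at least one of these is outer. The other cycle neighbour of that cluster has a copy within distance $D$ of this outer copy. By Lemma 7 it is further from $s$ than $v$, a contradiction.

Suppose that a path of survivors starts at $s$ and reaches distance $L$ from $s$. Stop it at the first node $s'$ with $d(s,s')=L$. By the first paragraph, it gives a walk from $s$ to $s'$ in $\Gamma_s$ on which all nodes of $G$ survive. This walk contains the unique path from $s$ to $s'$ in $\Gamma_s$.

That path does not depend on the marks. It passes through at least $L/D=\ell$ clusters, each of which contains two undeleted copies and is therefore unmarked. For a given pair $s,s'$ this has probability at most $(1-\beta)^\ell\le\beta/N^2$. A union bound over the pairs completes the proof. ∎

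### 4.4 Weight of the deleted nodes

We use the memorylessness argument of Linial and Saks [LS93] in the following form.

**Lemma 10.** *Let the nodes $z$ of a finite graph be ordered and have independent geometric variables $g_z$ with parameter $\gamma$. Fix a node $x$ and integers $a,c\ge0$. Let $z$ be the first node with $g_z\ge d(z,x)-a$. Then $g_z\ge d(z,x)+c$ with probability at least $1-(a+c)\gamma$.*

*Proof.* The node $z$ exists, since $x$ qualifies. Given the identity of $z$, the only condition on $g_z$ is $g_z\ge d(z,x)-a$. The conditional probability is thus at least $(1-\gamma)^{a+c}$. ∎

Call a copy *exposed* if there is a heavier copy within distance $D$ of it in $G^\circ$. Steps 2 and 3 delete a copy only when its zone or cluster contains a heavier one, so only exposed copies are deleted. A node can have $\Delta$ exposed copies. Nevertheless, the following bound does not depend on $\Delta$.

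**Lemma 11.** *Let $S$ be an independent set, and let $\mu$ be the sum of $w(\bar x)$ over all exposed copies $x$ with $\bar x\in S$. Then $\mu\le6\,\mathrm{OPT}$.*

*Proof.* We first divide a large part of $S$ into well-separated groups. Put $a=2D+1$, and give each node $s$ of $G$ an independent geometric variable $g_s$ with parameter $1/(4a)$. For $v\in S$, let $s$ be the first node with $g_s\ge d(s,v)-a$. Put $v$ in the group $S_s$ if
$$d(s,v)\le g_s\le L-D.$$

By Lemma 10, the first inequality holds with probability at least $3/4$. We have $L-D=D(\ell-1)\ge12D\ln(4N)\ge4a\ln(4N)$. So, with probability at least $3/4$, all the variables are at most $L-D$. Each $v\in S$ is therefore grouped with probability at least $1/2$. Fix an outcome in which the grouped nodes account for at least $\mu/2$.

If $v\in S_s$ and $v'\in S_{s'}$ with $s<s'$, then $d(s,v')>g_s+a\ge d(s,v)+a$. Hence different groups are at distance more than $2D+1$.

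Classify the copies of the nodes in $S_s$ as inner or outer with respect to the root $s$. Each node has at most one inner copy, so the inner copies of all groups contribute at most $w(S)\le\mathrm{OPT}$.

For each exposed outer copy $x$ of a grouped node, choose a heavier copy $y_x$ with $d^\circ(x,y_x)\le D$. Call the node $\bar y_x$ the *witness* of $x$. Its weight is at least $w(\bar x)$. We claim that the witnesses are distinct and induce a forest in $G$.

Witnesses from different groups are at distance more than 1, so it suffices to consider one group $S_s$. Its nodes and their witnesses are within distance $L$ of $s$. Lemma 7 therefore shows that each $y_x$ is inner and that $d(s,\bar y_x)>d(s,\bar x)$. For $x\ne x'$ it gives $d^\circ(x,x')>2D+1$, so $y_x$ and $y_{x'}$ are distinct and non-adjacent in $G^\circ$. Since a node has only one inner copy, the witnesses are distinct.

Consider an edge of $G$ between two witnesses of this group. Its two ends in $G^\circ$ are not both inner, by the previous paragraph. They are not both outer, by Lemma 7. So one end is some $y_x$, and the other is an outer copy within distance $D+1$ of $x$. By Lemma 7 this outer copy is $x$ itself. The edge is thus $\{\bar x,\bar y_x\}$.

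Consequently every edge between witnesses has one endpoint strictly further from $s$, and this endpoint determines the edge. On a cycle, a node furthest from $s$ would be the further endpoint of two edges. So there is no cycle, which proves the claim.

A forest is a union of two independent sets, so the witnesses weigh at most $2\,\mathrm{OPT}$. Hence $\mu/2\le\mathrm{OPT}+2\,\mathrm{OPT}$. ∎

### 4.5 Proof of Theorem 3

We first bound the probability that a given copy $x$ is deleted. With probability at least $1-\beta$, all radii satisfy $\rho_z=g_z$. Apply Lemma 10 in $G^\circ$ with $a=c=1$. With probability at least $1-2\beta$, the first $z$ with $g_z\ge d^\circ(z,x)-1$ has $g_z>d^\circ(z,x)$.

If both events occur, $x$ lies in no zone. The zones of earlier copies do not reach it, and $d^\circ(z,x)<\rho_z$ excludes it from the zones of $z$ and of all later copies. The cluster of $x$ is marked with probability $\beta$. In total, $x$ is deleted with probability at most $4\beta$.

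Let $S$ be an optimal independent set. Only exposed copies are deleted, and being exposed does not depend on the random bits. By Lemma 11, the expected weight of the nodes of $S$ that do not survive is at most $24\beta\,\mathrm{OPT}$.

In the event of Lemma 9, every survivor passes the distance test in step 4. The output is then a maximum-weight independent set of the surviving subgraph. The expected weight of the output is therefore at least
$$(1-24\beta-\beta)\,\mathrm{OPT}\ge(1-\varepsilon)\,\mathrm{OPT}.$$

The split graph can be computed in $O(r)$ rounds, and one round on $G^\circ$ takes one round on $G$. Steps 1–3 depend on neighbourhoods of radius $O(\ell)$ in $G^\circ$. Step 4 only needs the survivors within distance $L$. The algorithm thus takes $O(r)=O(\varepsilon^{-2}\log^2N)$ rounds. By Lemmas 8 and 3 it has a consistent mechanism with the same asymptotic running time. ∎

### 4.6 Optimality

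Chang and Li [CL23, Theorem 1.4] show that, for $\varepsilon$ below a universal constant, approximating maximum independent set within a factor $1-\varepsilon$ in expectation takes $\Omega(\varepsilon^{-1}\log n)$ rounds in the LOCAL model. This holds without any incentive constraints. For $N=\operatorname{poly}(n)$, the running time of Theorem 3 is of the order of the square of this bound.

## 5 Impossibility results

The results of this section hold regardless of running time. Both use the fact that agents do not know the size of the network.

### 5.1 Exact critical prices

**Theorem 4.** *Let $W\ge2$ and $N>2\Delta W$. Every deterministic consistent mechanism for maximum-weight independent set whose payments are non-negative integers has approximation ratio at least $\Delta(1-1/W)$.*

*Proof.* For each pair of identifiers, consider the single edge between them with both weights equal to $W-1$. We may assume that one endpoint is selected, as otherwise the ratio is infinite. Its payment lies in $\{0,\dots,W-1\}$.

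Some identifier $v$ is selected against at least $(N-1)/2\ge\Delta W$ others. Against $\Delta$ of these it pays the same amount $p$. Form a star with centre $v$ of weight $W$, and with these $\Delta$ identifiers as leaves of weight $W-1$.

On each edge, $v$ can behave as in the corresponding two-node instance, and then announce $(1,p)$. Each leaf sees an honest execution in which it is not selected. Thus $v$ obtains $W-p\ge1$. Its honest utility must also be positive, so the mechanism selects $v$ and no leaf. The welfare is $W$, while $\mathrm{OPT}\ge\Delta(W-1)$. ∎

### 5.2 Vertex cover and dominating set

In the independent set problem an invented neighbour is one more rival. In a covering problem it makes its inventor more useful, and receipts cannot prevent this.

**Theorem 5.** *Let $W\ge2$, $\Delta\ge2$ and $N\ge\Delta+2$. No consistent mechanism, even a randomised one, has a finite expected approximation ratio for minimum-weight vertex cover. For minimum-weight dominating set, the expected ratio is at least $(\Delta-1)W/2$.*

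*Proof.* Consider a mechanism with a finite ratio for either problem. Let $G$ contain a node $v$ of weight 2 that is adjacent to a leaf $u$ of weight 0. We claim that the probability $q$ of selecting $v$ in $G$ is zero.

Let $H$ be the single edge $\{u,v\}$ with $w(u)=0$ and $w(v)=1$. Its optimum is 0, so $v$ is selected with probability 0 and has expected utility 0. Instead, $v$ can simulate all of $G$ except $u$, pretending to have weight 2. Agent $u$ sees an honest execution on $G$. The expected utility of $v$ is then its non-negative utility in $G$ plus $q$, since its true cost is one less. The equilibrium condition gives $q=0$.

For vertex cover, take a path with weights $0,2,2,0$. Neither middle node can be selected, so the middle edge is uncovered, a contradiction.

For dominating set, take a star with a centre of weight 2, one leaf of weight 0, and $\Delta-1$ leaves of weight $W$. The centre cannot be selected, so the cost is $(\Delta-1)W$. The optimum is at most 2. ∎

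## References

[ARS17] Y. Afek, S. Rafaeli, M. Sulamy. Cheating by duplication: equilibrium requires global knowledge. arXiv:1711.04728, 2017.

[BEK14] L. Barenboim, M. Elkin, F. Kuhn. Distributed $(\Delta+1)$-coloring in linear (in $\Delta$) time. *SIAM Journal on Computing* 43(1), 2014.

[BFP15] M. Baruch, P. Fraigniaud, B. Patt-Shamir. Randomized proof-labeling schemes. *PODC*, 2015.

[BHKK16] M. Bodlaender, M. Halldórsson, C. Konrad, F. Kuhn. Brief announcement: local independent set approximation. *PODC*, 2016.

[Car22] J. Carmesin. Local 2-separators. *Journal of Combinatorial Theory, Series B* 156, 2022.

[CFP18] S. Collet, P. Fraigniaud, P. Penna. Equilibria of games in networks for local tasks. *OPODIS*, 2018.

[CL23] Y.-J. Chang, Z. Li. The complexity of distributed approximation of packing and covering integer linear programs. *PODC*, 2023. arXiv:2305.01324.

[CS00] P. Cramton, J. Schwartz. Collusive bidding: lessons from the FCC spectrum auctions. *Journal of Regulatory Economics* 17, 2000.

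[HR26] J. Hirvonen, S. Ranjbaran. Designing local distributed mechanisms. arXiv:2411.06788, version of June 2026.

[LS93] N. Linial, M. Saks. Low diameter graph decompositions. *Combinatorica* 13, 1993.

[MS20] P. Milgrom, I. Segal. Clock auctions and radio spectrum reallocation. *Journal of Political Economy* 128(1), 2020.

[MT99] D. Monderer, M. Tennenholtz. Distributed games: from mechanisms to protocols. *AAAI*, 1999.

[Mye81] R. Myerson. Optimal auction design. *Mathematics of Operations Research* 6(1), 1981.

[Nis99] N. Nisan. Algorithms for selfish agents. *STACS*, 1999.

[PFP08] A. Petcu, B. Faltings, D. Parkes. M-DPOP: faithful distributed implementation of efficient social choice problems. *Journal of Artificial Intelligence Research* 32, 2008.

[PS04] D. Parkes, J. Shneidman. Distributed implementations of Vickrey–Clarke–Groves mechanisms. *AAMAS*, 2004.

[PYW+15] D. Peng, S. Yang, F. Wu, G. Chen, S. Tang, T. Luo. Resisting three-dimensional manipulations in distributed wireless spectrum auctions. *INFOCOM*, 2015.

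[RT12] L. Renou, T. Tomala. Mechanism design and communication networks. *Theoretical Economics* 7(3), 2012.

[SP04] J. Shneidman, D. Parkes. Specification faithfulness in networks with rational nodes. *PODC*, 2004.

[SP25] N. Salevemula, S. Pai. Distributed MIS algorithms for rational agents using games. arXiv:2511.16533, 2025.

[YSM04] M. Yokoo, Y. Sakurai, S. Matsubara. The effect of false-name bids in combinatorial auctions: new fraud in internet auctions. *Games and Economic Behavior* 46(1), 2004.
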